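# Smoothing splines with creases: hardness of the weak rod model and of change-in-slope detection for equidistant data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubic smoothing splines with jumps can be computed exactly in quadratic time. They are the crease-free case of the weak rod model of Blake and Zisserman (1987), which also admits discontinuities of the derivative. We show that creases destroy this tractability, even for equidistant data with equal weights. Fix the ratio of the jump penalty to the crease penalty at any rational value above one, or forbid jumps. If the stiffness is part of the input, exact minimization is NP-hard. If the stiffness is prescribed and at least $N^\varepsilon$ for signals of length $N$, a polynomial algorithm would give circuits of size $2^{O(\sqrt s)}$ for 3-SAT formulas of size $s$. Under the nonuniform exponential time hypothesis, inputs of length $\ell$ then cannot be solved in time $\ell^{o(\log \ell)}$. The second result covers $\ell_0$ trend filtering, the change-in-slope criterion of Fearnhead, Maidstone and Letchford (2019), for which the existence of a polynomial algorithm has been open. We do not prove NP-hardness of this limiting case. The hard instances have polynomially many bits per data value.

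## 1 Introduction

Let $y_0,\dots,y_N$ be noisy samples of a signal at the sites $0,\dots,N$. The signal may have jumps. It may also have *creases*, where it is continuous but its slope changes abruptly. The weak rod model of Blake and Zisserman (1987) estimates such a signal by minimizing

$$
E(f)=\sum_{x=0}^N (y_x-f(x))^2+\lambda\int_{[0,N]\setminus(J\cup\mathcal C)} f''(t)^2\,dt+\alpha|J|+\beta|\mathcal C| . \tag{1}
$$

Here $J$ is a finite set of jumps between the sites, and $\mathcal C$ is a finite set of creases. We call both *breaks*. The function $f$ is of class $H^2$ between the breaks and continuous outside $J$. We write $E^*$ for the infimum of (1). The stiffness $\lambda=\infty$ means that $f$ is piecewise affine, and $\alpha=\infty$ forbids jumps. One may admit creases everywhere or only at the sites. Our results hold for both conventions.

Two special cases have received much attention. If $\alpha\le\beta$, every crease can be replaced by a jump at no extra cost. Then (1) is the cubic smoothing spline with discontinuities (CSSD), which Storath and Weinmann (2024) compute with $O(N^2)$ arithmetic operations. If $\lambda=\alpha=\infty$ and creases lie at the sites, (1) becomes

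$$
\min_{v\in\mathbb R^{N+1}}\ \|y-v\|^2+\beta\,\#\{x:\Delta^2v(x)\neq0\},\tag{2}
$$

where $\Delta^2v(x)=v(x-1)-2v(x)+v(x+1)$. This problem is known as $\ell_0$ trend filtering, or change-in-slope detection.

A jump separates the problems on its two sides, which is the basis of dynamic programming for the CSSD. A crease leaves them coupled through one real number. We ask whether an efficient exact solver can exist despite this coupling.

### 1.1 Prior and related work

Dynamic programming for piecewise linear fitting goes back to Bellman (1961). Blake (1989) applied it to the first order analogue of (1). Quadratic-time solvers for higher order models with jumps are due to Storath, Kiefer and Weinmann (2019) and, for non-equidistant sites, to Storath and Weinmann (2024). None of these solvers admits penalized creases.

Fearnhead, Maidstone and Letchford (2019) solve (2) exactly by a recursion on piecewise quadratic functions. Their method works well in practice. They point out that they know neither a polynomial algorithm nor a proof of NP-hardness, and Narula and Dey (2026) recall this question. Aronov et al. (2006) give approximation schemes for fitting a polyline with a given number of joints.

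The known hardness results for related models let the input specify a matrix. Examples are jump-penalized inverse problems (Alexeev and Ward, 2010; Weinmann and Storath, 2015) and banded quadratic programs with indicator variables (see Fattahi and Gómez, 2026). Those reductions do not apply to (1). For given breaks, the quadratic part of (1) is determined by $\lambda$, and in (2) it has no parameter at all. To our knowledge, no superpolynomial lower bound was known for (1) or (2) with equidistant, equally weighted data.

Two ingredients of our proof are classical. One is the product form of the inverse of a tridiagonal matrix (Gantmacher and Krein, 2002). The other is the encoding of subset sum by binary quadratic functions with couplings of product form (Badics and Boros, 1998).

### 1.2 Contribution

We fix the ratio $\alpha/\beta>1$, rational or infinite, and prove two results on deciding whether $E^*$ is below a given threshold.

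- If $\lambda$ is part of the input, the problem is NP-hard (Theorem 6). So $\alpha\le\beta$ is the exact range of fixed ratios with a polynomial solver, unless P = NP.
- For every prescribed stiffness $\lambda_N\in[N^\varepsilon,\infty]$, the problem has no polynomial algorithm unless 3-SAT has subexponential circuits (Theorem 7). This includes (2). The reduction is nonuniform and of subexponential size, so it does not show that (2) is NP-hard.

The proof has three steps.

*(i)* We construct data for which the optimal rod has to choose between two crease patterns in each of many cells, and for which we control the linear part of the resulting costs.

*(ii)* The quadratic part cannot be controlled by the data. We show that subset sum can nevertheless be encoded if different crease patterns have almost the same quadratic part.

*(iii)* We produce such patterns in two ways, by tuning $\lambda$ and by counting. The counting argument compares two rates. A crease offers polynomially many positions, but it damps the interaction between its two sides only by a constant factor.

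## 2 Reduction from subset sum and hardness results

### 2.1 Cells and their quadratic forms

We use positive integers $L,K,m$ and assume throughout that

$$
mK\le L,\qquad a=L^{12},\qquad \beta=a^3/L^3,\qquad N\ge a^2,\qquad a^{30}\le\lambda\le\infty. \tag{3}
$$

The integer $L$ exceeds a constant that depends only on $\alpha/\beta$. We put $\theta=a^4/\lambda$. The symbols $c$ and $C$ denote positive absolute constants.

The $i$-th *cell* is $[4(i-1)a,4ia]$, and its endpoints are *anchors*. A *letter* is an even integer $k$ with $|k|\le2K$. It places three creases in a cell, at distances $a+k$, $2a+k$ and $3a+k$ from the left anchor. A *word* $u$ assigns letters to $|u|$ consecutive cells.

For an interval $I$ with integer endpoints, let $\|v\|_I^2$ be the sum of $v(x)^2$ over its sites, where the endpoints have weight $1/2$. We set

$$
\|v\|_{I,\lambda}^2=\|v\|_I^2+\lambda\int_I (v'')^2,
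$$

with creases omitted from the integral. Consider the continuous functions on the cells of a word $u$ that have creases only at the anchors and at the positions given by $u$. The least value of $a^{-1}\|v\|_{I,\lambda}^2$ among those with end values $\varphi,\psi$ is a quadratic form

$$
q_u(\varphi,\psi)=A_u\varphi^2+2B_u\varphi\psi+D_u\psi^2 .
$$

We identify forms with symmetric matrices and use the operator norm. The transfer matrix of $u$ is

$$
T_u=-\frac1{B_u}\begin{bmatrix}A_u&1\\ A_uD_u-B_u^2&D_u\end{bmatrix}.
$$

**Lemma 1.**

1. *On a crease-free interval of integer length $ta$, with $\frac12\le t\le2$, the analogous form is*
$$e_+\Big(\frac{\varphi+\psi}2\Big)^2+e_-\Big(\frac{\varphi-\psi}2\Big)^2 .$$
*The coefficients are uniformly Lipschitz in $\theta$, and $e_\pm=e_\pm^0+\theta e_\pm^1+O(\theta^2)$. Here $e_\pm^0$ and $e_\pm^1$ are fixed polynomials in $t$, $1/t$ and $1/a$. For $1/a=0$ they reduce to*
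$$e_+^0=t,\qquad e_-^0=t/3,\qquad e_+^1=-t^5/120,\qquad e_-^1=-t^5/7560 .$$
2. *For every word $u=(k_1,\dots,k_r)$, the eigenvalues of $q_u$ lie in $[\frac14,\frac13]$, and $T_u=T_{k_r}\cdots T_{k_1}$. With $\Lambda=2^{10}$ we have*
$$\|T_u^{\pm1}\|\le\Lambda^{r},\qquad |B_u|\ge\Lambda^{-r},\qquad \|q_u-q_{u'}\|\le\|T_u-T_{u'}\|$$
*for all words $u'$.*

All proofs are given in the appendix.

### 2.2 Realizing binary choices by data

Fix two words $(k_1,\dots,k_m)$ and $(k_1',\dots,k_m')$. Cell $i$ is *active* if $k_i\ne k_i'$, and *passive* otherwise. We look for data that let the optimal rod use either letter in an active cell, and nothing else.

Let $t_1,t_2,t_3$ be the creases given by the first letter $k$ of an active cell. Put $\delta=k'-k$ and $t_j'=t_j+\delta$, and define

$$
s_1=\frac{a-\delta}{a+\delta/2},\qquad s_2=4,\qquad s_3=\frac{a+\delta}{a-\delta/2},\qquad s_j'=s_{4-j},
$$

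$$
d(x)=\sum_{j=1}^3\big[s_j'(x-t_j')_+-s_j(x-t_j)_+\big]. \tag{4}
$$

Adding $d$ to a function with slope changes $s_j$ at $t_j$ moves all three creases at once. The function $d$ vanishes near the anchors and is orthogonal to affine functions, so the neighboring cells do not notice the move. A small perturbation then adds any small affine function of the anchor values to the cost of the second letter.

To state this, let $\tau_i\in\{0,1\}$ indicate the letter used in cell $i$, with $\tau_i=0$ in passive cells. For $\varphi\in\mathbb R^{m+1}$ put

$$
\begin{aligned}
G(\tau,\varphi)={}&\kappa_-\varphi_0^2+\kappa_+\varphi_m^2+\sum_{\tau_i=0}q_{k_i}(\varphi_{i-1},\varphi_i)\\
&+\sum_{\tau_i=1}\big[q_{k_i'}(\varphi_{i-1},\varphi_i)-2p_i^-\varphi_{i-1}-2p_i^+\varphi_i+e_i\big].
\end{aligned}\tag{5}
$$

Here $\kappa_-=1/(2a)$. The number $a\kappa_+\ge0$ is the least value of $\|v\|_{I,\lambda}^2+v(N)^2/2$ over crease-free $v$ on $I=[4ma,N]$ with $v(4ma)=1$.

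**Lemma 2.** *Let $p_i^\pm$ and $e_i$ be rational numbers of modulus at most $a^{-3}$. There are data $y$ and a number $E_0\le a^3$ such that*

$$E^*=E_0+a\min_{\tau,\varphi}G(\tau,\varphi).$$

*The infimum is attained by a function with no jumps and with exactly $4m$ creases, all at sites. Both $y$ and $E_0$ can be approximated within $2^{-P}$ in time polynomial in $N$, $P$ and the bit lengths of $\lambda$, $p_i^\pm$ and $e_i$.*

### 2.3 Encoding subset sum

A *subset sum instance of order $n$* consists of positive integers $b_1,\dots,b_n$ with sum at most $4^n$, and a target $b_0\le4^n$. The question is whether some subset sums to $b_0$. A 3-SAT formula of size $s$, counted as variables plus clauses, reduces in polynomial time to an instance of order $2s$ (Cormen et al., 2009, Section 34.5.5).

We represent each item by a pair of words. If the two words had the same form, the choice between them would only affect the linear part of (5). One could then make the minimal energy equal to the squared deviation of a subset sum from the target, up to a constant and a scale factor.

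The forms will only be close. Their difference is amplified exponentially in the distance from the left end, so later pairs have to agree more precisely.

**Lemma 3.** *For $j=1,\dots,n$, let $u_j,u_j'$ be words of equal length at most $w_j$ with different first letters. Put $W_j=w_1+\dots+w_j$. Assume that (3) holds for $m=\sum_j|u_j|$, and that*

$$\|q_{u_j}-q_{u_j'}\|\le2^{-20(W_j+n)}\qquad(j=1,\dots,n).\tag{6}$$

*Given these words and a subset sum instance of order $n$, one can compute rational data $y$ and a rational threshold $\Theta$ such that $E^*\le\Theta$ if and only if the instance has a solution. The time is polynomial in $N$ and the bit length of $\lambda$.*

### 2.4 Words with almost equal forms

Our first construction works for every stiffness allowed by (3), but it only shows existence.

**Lemma 4.** *Let $K\ge2^{690}$ and $w\ge1$. There are words $u,u'$ of equal length at most $w$, with different first letters, such that $\|q_u-q_{u'}\|\le K^{-w/6}$.*

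The second construction is effective, and it reaches any precision at a fixed word length. A word and its mirror image have the same form precisely when $A_u=D_u$. This is a single equation, which we solve for the stiffness.

**Lemma 5.** *Let $K=10^5$ and $r=\lceil30\log_2a\rceil$. For every $P$ one can compute, in time polynomial in $a$ and $P$, a rational $\lambda\ge a^{30}$ and words $u,u'$ of length $2r$ with different first letters such that $\|q_u-q_{u'}\|\le2^{-P}$.*

### 2.5 Overall reduction and main results

Fix $\varrho$ to be a rational number greater than one, or $\infty$. The *weak rod problem* is to decide whether $E^*\le\Theta$, for rational $y,\beta,\Theta$ and $\alpha=\varrho\beta$. The sites are equidistant and all weights equal one, as in (1).

**Theorem 6.** *If a finite rational stiffness $\lambda$ is part of the input, the weak rod problem is NP-hard.*

The *nonuniform exponential time hypothesis* states that 3-SAT in $\nu$ variables has no Boolean circuits of size $2^{o(\nu)}$.

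**Theorem 7.** *Let $\varepsilon>0$. Prescribe a stiffness $\lambda_N\ge N^\varepsilon$ for each $N$, either infinite or rational with bit length polynomial in $N$. Consider the weak rod problem with $\lambda=\lambda_N$.*

1. *If it has a polynomial-time algorithm, then 3-SAT formulas of size $s$ can be decided by circuits of size $2^{O(\sqrt s)}$.*
2. *Under the nonuniform exponential time hypothesis, no algorithm solves it in time $\ell^{o(\log\ell)}$, where $\ell$ is the input length.*

*In particular, both statements hold for the decision version of (2).*

**Remark 1.** The minimizer in Lemma 2 has exactly $4m$ creases and no jumps. So the least energy without penalties, among continuous functions with at most $4m$ creases, is $E^*-4m\beta$. Both theorems therefore also hold when the number of creases is constrained by the input instead of penalized.

**Remark 2.** The instances use data of high precision, and the energy gaps that decide them are superpolynomially small. The theorems concern exact minimization in the worst case. They do not conflict with the good empirical behavior of exact solvers or with approximation schemes.

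## 3 Conclusion and outlook

The restriction to jumps in the CSSD is essential for an efficient exact solver. If creases are cheaper than jumps by a fixed factor and the stiffness belongs to the input, the weak rod problem is NP-hard on equidistant, equally weighted data. Under the nonuniform exponential time hypothesis, there is no polynomial algorithm for any prescribed stiffness of at least $N^\varepsilon$ either. This answers the question of a polynomial algorithm for change-in-slope detection negatively, conditional on that hypothesis.

It remains open whether (2) is NP-hard. Further open cases are bounded stiffness, data with $O(\log N)$ bits per value, and splines of higher degree.

## A Proofs

For $\lambda=\infty$, all terms containing second derivatives of competitors or the factor $1/\lambda$ are omitted.

We use the following identity several times. Let $R$ be continuous and piecewise affine, with integer nodes and compact support in the interval under consideration. Then $\Delta^2R$ is orthogonal to affine functions, and $\sum_x\Delta^2R(x)(x-t)_+=R(t)$. If $g$ is continuous and has slope changes $\sigma_\xi$ at its creases $\xi$, Taylor's formula gives

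$$
\langle\Delta^2R,g\rangle=\sum_\xi\sigma_\xi R(\xi)+\int Rg''. \tag{7}
$$

For fixed integer creases, all quadratic minimizations below are solved by cubic splines with integer nodes. They are rational linear algebra problems of polynomial size.

### A.1 Proof of Lemma 1

**1.** Write $v=l+w$, where $l$ is affine and $w$ vanishes at both ends. The least value of $\int(w'')^2$ with prescribed values $\omega$ at the inner sites is $\omega^T\mathcal G^{-1}\omega$, for a positive definite matrix $\mathcal G$. Since $|w|\le Ca^{3/2}\|w''\|_{L^2}$, we have $\|\mathcal G\|\le Ca^4$. The minimum of $\|v\|_{I,\lambda}^2$ is

$$
\|l\|_I^2-\lambda^{-1}\big\langle l,\mathcal G(\mathrm{Id}+\mathcal G/\lambda)^{-1}l\big\rangle .
$$

By symmetry, this form is diagonal in the even and odd parts of $l$. The formula gives the Lipschitz bound and the expansion in $\theta$.

Let $R_l$ be the piecewise affine interpolant, at the sites, of the cubic that vanishes at both ends and has second derivative $l$. Summation by parts gives

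$$\langle l,\mathcal Gl\rangle=\sup_w\Big(2\langle l,w\rangle-\int(w'')^2\Big)=\int_I R_l^2 .$$

Both $\|l\|_I^2$ and $\int_I R_l^2$ are Laurent polynomials in the length $ta$. For $l=1$ their leading terms are $ta$ and $(ta)^5/120$. For $l$ running from $1$ to $-1$ they are $ta/3$ and $(ta)^5/7560$.

**2.** A cell consists of four crease-free intervals. As $L\to\infty$, each of their forms tends to $(\varphi^2+\varphi\psi+\psi^2)/3$, uniformly in the letter and in $\lambda$. In this limit, the minimizer with end values $(1,0)$ has the nodal values

$$
\tfrac1{56}(56,-15,4,-1,0). \tag{8}
$$

Hence $q_k\to(97\varphi^2-2\varphi\psi+97\psi^2)/336$. For large $L$, the eigenvalues of $q_k$ lie in $[\frac14,\frac13]$ and $|B_k|\ge1/400$. Since $\det T_k=1$, we get $\|T_k^{\pm1}\|\le\Lambda$.

For a longer word, the first and last cells give the lower eigenvalue bound. Setting all inner anchor values to zero gives the upper bound.

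The matrix $T_k$ maps $(\varphi,-A_k\varphi-B_k\psi)$ to $(\psi,B_k\varphi+D_k\psi)$. Stationarity at an inner anchor says that the output of one cell is the input of the next. So $T_{k_r}\cdots T_{k_1}$ maps $(\varphi,-A_u\varphi-B_u\psi)$ to $(\psi,B_u\varphi+D_u\psi)$. Taking $(\varphi,\psi)=(0,1)$ shows that $B_u\ne0$, and the product must equal $T_u$. The bounds on $\|T_u^{\pm1}\|$ and $|B_u|$ follow.

Finally, $(A_u,B_u,D_u)=(T_{11},-1,T_{22})/T_{12}$ in terms of the entries of $T_u$. The eigenvalue bounds give $|T_{12}|\ge24$ and $A_u,D_u\le\frac13$. This implies the last inequality. ∎

### A.2 Proof of Lemma 2

**(1) The function $d$.** Consider an active cell $I$ and put $t_*=t_2+\delta/2$. The sequence $\Delta^2d$ has masses $-s_j$ at $t_j$ and $s_j'$ at $t_j'$, and it is odd about $t_*$. Direct substitution gives

$$\sum_js_j(t_j-t_*)=\sum_js_j(t_j-t_*)^3=0 .$$

So $\Delta^2d$ annihilates cubic polynomials. It follows that $d$ vanishes outside the convex hull of the six points, is odd about $t_*$, and is orthogonal to affine functions.

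The slope of $d$ is $O(1)$ between $t_j$ and $t_j'$ and $O(K/a)$ elsewhere. Hence $|d|\le CK$. Define $R_d(t)=\sum_xd(x)(x-t)_+$. This function has the same support bound, is odd about $t_*$, and satisfies $\Delta^2R_d=d$. Therefore

$$
|R_d|\le CKa^2,\qquad |R_d|\le CaK^2\ \text{ at }t_2,t_2',\qquad |R_d|\le CK^3\ \text{ at }t_1,t_1',t_3,t_3'. \tag{9}
$$

Let $F$ be the continuous piecewise affine function on $[0,N]$ that vanishes near $0$ and has the following $4m$ creases, called *base points*:

- the anchors $4a,\dots,4ma$, with slope change $1$;
- the three points of each passive cell, with slope change $1$;
- the points $t_j$ of each active cell, with slope change $s_j$.

In an active cell put $F'=F+d$. There $F+F'$ is the sum of an affine function and a function that is even about $t_*$. Hence

$$
\|F'\|_I^2-\|F\|_I^2=\langle d,F+F'\rangle=0. \tag{10}
$$

**(2) The cost of the second letter.** We assign to $t_j'$ the number $r_j=R_d(t_j')+\rho_j$, with $\rho\in\mathbb R^3$ to be determined. Suppose that $g$ is continuous on $I$ and that its $j$-th crease is $t_j$ or $t_j'$, with slope change $\sigma_j(g)$. We define

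$$
\operatorname{cost}_I(g)=\|g-F\|_{I,\lambda}^2-2\sum_{j:\ \text{crease at }t_j'}r_j\,\sigma_j(g).
$$

Let $\varphi,\psi$ be the values of $g-F$ at the two anchors. If all creases are at the $t_j$, the least cost is $a\,q_k(\varphi,\psi)$. The same holds in passive cells.

If all creases are at the $t_j'$, write $g=F'+v$. By (7) and (10),

$$
\operatorname{cost}_I(g)=\|v\|_{I,\lambda}^2-2\mathcal L_\rho(v)-2\sum_j\rho_js_j',\qquad
\mathcal L_\rho(v)=\sum_j\rho_j\sigma_j(v)-\int R_dv''.
$$

The five nodal values of $v$ are $O(a^{-1/2}\|v\|_{I,\lambda})$, by Lemma 1. The slopes of $v$ differ from those of its chords by at most $\sqrt{2a/\lambda}\,\|v\|_{I,\lambda}$. With (9) we obtain

$$
|\sigma_j(v)|\le Ca^{-3/2}\|v\|_{I,\lambda},\qquad \Big|\int R_dv''\Big|\le a^{-12}\|v\|_{I,\lambda}.
$$

Let $v^-$ and $v^+$ be the functions of least norm with end values $(1,0)$ and $(0,1)$. They are orthogonal to the subspace $V_0$ of functions with zero end values. So the least cost for given $\varphi,\psi$ is $a[q_{k'}(\varphi,\psi)-2p^-\varphi-2p^+\psi+e]$, where

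$$
ap^\pm=\mathcal L_\rho(v^\pm),\qquad ae=-2\sum_j\rho_js_j'-\|\mathcal L_\rho|_{V_0}\|^2 .
$$

Thus $(a^2p^-,a^2p^+,-ae/2)=S\rho+\mathcal R(\rho)$, where $S$ has the rows $(a\sigma_j(v^-))_j$, $(a\sigma_j(v^+))_j$ and $(s_j')_j$. The remainder satisfies $\mathcal R(0)=O(a^{-10})$ and has Lipschitz constant $O(a^{-3})$ on the unit ball. By (8), the rows of $S$ converge to

$$
\tfrac3{28}(15,-4,1),\qquad\tfrac3{28}(1,-4,15),\qquad(1,4,1),
$$

which are linearly independent. By the contraction principle, any prescribed $p^\pm,e$ of modulus at most $a^{-3}$ are attained by some $\rho=O(1/a)$. The fixed point iteration approximates $\rho$ in polynomial time. We fix this $\rho$ in each active cell.

**(3) The data.** Call the base points and all points $t_j'$ *allowed*. Distinct allowed points have distance at least $2$. Put $H=aL^3$ and $N_1=(4m+1)a$. Define a continuous piecewise affine function $R$ by its values at the integers:

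- $R=0$ at the base points and outside $[1,N_1-1]$;
- $R=r_j$ at the points $t_j'$;
- $R=-H$ at all other integers.

By (9), $-H\le R\le CaK^2$. We set

$$
\zeta=\Delta^2R,\qquad h(x)=\frac1\lambda\int_0^x(x-t)R(t)\,dt,\qquad y=F+h+\zeta,
$$

$$
E_0=E(F+h)=\|\zeta\|^2+\frac1\lambda\int R^2+4m\beta .
$$

The sequence $\zeta$ has $O(m)$ nonzero entries. So for large $L$,

$$
E_0-4m\beta\le Ca^3L^{-5}<\min(\beta,\alpha-\beta),\qquad E_0\le5a^3L^{-2}. \tag{11}
$$

By (7), $\langle\zeta,F\rangle=0$. For a function $f$ without jumps and $g=f-h$, expanding the squares and using (7) gives

$$
E(f)=E_0+\beta(|\mathcal C|-4m)+\|g-F\|^2+\lambda\int(g'')^2-2\sum_{\xi\in\mathcal C}\sigma_\xi R(\xi). \tag{12}
$$

**(4) Location of the breaks.** Let $f$ be any competitor with $E(f)\le E_0$, and put $g=f-h$. By (11), $\|g-F\|\le Ca^{3/2}/L$ and $\|g''\|_{L^2}\le a^{-13}$. So on $[0,N_1]$, the function $g$ is within $a^{-10}$ of a piecewise affine function $g^\circ$ with the same breaks and slope changes.

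Each window $[ja-a/4,ja+a/4]$, $1\le j\le4m$, contains one crease of $F$. It lies within $2K$ of the center and has slope change in $[\frac12,4]$. If $f$ had no break in this window, we would get $\|g-F\|^2\ge ca^3$, a contradiction. So every window contains a break. By (11), $f$ has no jumps and exactly one crease $\xi_j$ per window, and it has no other crease.

On the gaps between the windows and at both ends of $[0,N_1]$, the function $g^\circ-F$ is affine. Its slope there is $O(1/L)$. Hence the slope changes of $g$ satisfy $\frac13\le\sigma_j\le5$.

Now (12) and $R\le CaK^2$ yield

$$\|g-F\|^2\le CaL^2,\qquad R(\xi_j)\ge-CaL^2 .$$

Since $H=aL^3$, each $\xi_j$ has distance $\epsilon<\frac12$ from an allowed point $\xi^*$. If $\epsilon>0$, we move the crease there by adding $\sigma_j[(\xi^*-x)_+-(\xi_j-x)_+]$ to $g$. This changes $g$ by at most $5\epsilon$, and only on $[0,N_1]$. So $\|g-F\|^2$ increases by at most $C\epsilon aL^{3/2}$. The last term of (12) decreases by at least $\epsilon H/2$, and the other terms do not change. Thus the energy decreases.

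After repeating this for each $j$, all creases are allowed points. Then (12) states that $E(f)-E_0$ is the sum of the cell costs and of two nonnegative boundary terms. The minima of the latter are $a\kappa_-\varphi_0^2$ and $a\kappa_+\varphi_m^2$, where $\varphi_i=(g-F)(4ia)$.

**(5) Exclusion of mixed cells.** Call an active cell *mixed* if it uses some $t_j$ and some $t_{j'}'$. We show that its cost is at least $ca$.

Consider two continuous piecewise affine functions with one crease each in $[ja-a/2,ja+a/2]$. Let these creases be distinct allowed points $t,t'$, and let the slope change at $t$ be $\sigma\ge\frac13$. The difference of the two functions is affine on either side of the creases. The two affine functions differ at $t'$ by $|\sigma(t'-t)|\ge\frac23$. One of them therefore has modulus at least $\frac13$ at $t'$, and the squared norm of the difference is at least $ca$.

If the middle crease is $t_2$, then (9) gives

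$$\operatorname{cost}_I(g)\ge\|g-F\|_I^2-CK^3 .$$

An outer crease of $g$ differs from that of $F$, so the observation applies to $g^\circ$ and $F$.

If the middle crease is $t_2'$, we use $\|g-F\|_I^2=\|g-F'\|_I^2+2\langle d,g\rangle$, which follows from (10). We expand $\langle d,g\rangle$ by (7). The term $2\sigma_2R_d(t_2')$ cancels against the corresponding part of $2\sigma_2r_2$, and (9) gives

$$\operatorname{cost}_I(g)\ge\|g-F'\|_I^2-CK^3 .$$

Now the observation applies to $g^\circ$ and $F'$.

In both cases the cost is at least $ca$. By step (2), every cell that is not mixed has cost at least $-1$. A mixed cell would thus give $E(f)-E_0\ge ca-m>0$, which is impossible.

Every competitor with $E(f)\le E_0$ can therefore be replaced, without increasing the energy, by one that uses one of the two letters in each cell. Minimizing over such functions gives $E_0+a\min G$, by step (2). ∎

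### A.3 Proof of Lemma 3

We apply Lemma 2 to the concatenations $u_1\cdots u_n$ and $u_1'\cdots u_n'$. The cells of $u_j$ form *group* $j$. We split each group into *blocks*, each consisting of an active cell and the passive cells that follow it. Put $\eta=\Lambda^{-m}a^{-3}/5$.

**(1) Control of a block.** Let $b$ and $b'$ be the two words of a block, and let $\varphi,\psi$ be its end values. For the first option, minimizing over the inner anchors gives $q_b(\varphi,\psi)$. For the second option it gives

$$
q_{b'}(\varphi,\psi)-2p^-\varphi-2p^+(h_1\varphi+h_2\psi)-h_3(p^+)^2+e .
$$

Here $h_1\varphi+h_2\psi$ is the value of the minimizer defining $q_{b'}$ at the right anchor of the active cell. The eigenvalue bounds give $|h_1|\le2$ and $0\le h_3\le4$. If $k'$ is the first letter of $b'$, the transfer relation gives $h_2=B_{b'}/B_{k'}$, so $|h_2|\ge\Lambda^{-m}$.

We can thus solve successively for $p^+$, $p^-$ and $e$, all of modulus at most $a^{-3}$, so that the second option has the cost

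$$q_{b'}(\varphi,\psi)-2P^-\varphi-2P^+\psi+P^0$$

for any prescribed $P^\pm,P^0$ of modulus at most $\eta$.

**(2) Tying the blocks of a group together.** We give the second option of each block the cost $q_{b'}(\varphi-\eta^-,\psi-\eta^+)$. The offset $\eta^\pm$ is $\eta$ at a junction of two blocks of the same group, and $0$ at an end of a group.

Let $\phi_0,\dots,\phi_n$ denote the values at the ends of the groups. In group $j$ we further add

- $-2\mu\,l_j^-\phi_{j-1}+\mu^2\epsilon_j$ to the second option of its first block, and
- $-2\mu\,l_j^+\phi_j$ to the second option of its last block.

The rational numbers $l_j^\pm,\epsilon_j$ are specified below and do not depend on $\mu$. We choose $\mu>0$, of polynomial bit length, so small that step (1) applies and

$$
\mu^2\sum_j\big(4(l_j^-)^2+4(l_j^+)^2+|\epsilon_j|\big)<\eta^2/8 .
$$

Suppose that two adjacent blocks of a group use different options, and let $\chi$ be the value at their junction. By the eigenvalue bound, this junction contributes at least $(\chi^2+(\chi-\eta)^2)/4\ge\eta^2/8$. Each end of a group contributes at least $\phi^2/4-2\mu|l\phi|\ge-4\mu^2l^2$. So $G>0$. On the other hand, $G=0$ if all first options and zero anchor values are used.

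Hence a minimizer makes a single choice $\tau_j\in\{0,1\}$ in each group. The offsets then disappear when we minimize over the junctions.

Let $M_\tau$ be the tridiagonal matrix of the form

$$\kappa_-\phi_0^2+\kappa_+\phi_n^2+\sum_{\tau_j=0}q_{u_j}(\phi_{j-1},\phi_j)+\sum_{\tau_j=1}q_{u_j'}(\phi_{j-1},\phi_j).$$

Its eigenvalues are at least $\frac14$. Let $l_j\in\mathbb R^{n+1}$ have the entries $l_j^-$ and $l_j^+$ at positions $j-1$ and $j$, and put $l_\tau=\sum_j\tau_jl_j$. Then

$$
\min G=\mu^2\min_{\tau\in\{0,1\}^n}\Big(\sum_j\tau_j\epsilon_j-l_\tau^TM_\tau^{-1}l_\tau\Big). \tag{13}
$$

**(3) Choice of the linear terms.** Write $M$ for the matrix with $\tau=0$. Let $Z$ be the column of $M^{-1}$ with index $0$, so $\|Z\|\le4$. Let $X$ be defined by $X_0=1$ and $(MX)_i=0$ for $i<n$. Then $X_j$ is the first entry of $T_{u_j}\cdots T_{u_1}(1,\kappa_-)^T$, so $|X_j|\le2\Lambda^{W_j}$. Define

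$$
U_j(i)=\begin{cases}-b_jX_i,&i<j,\\ \ \ b_jZ_i,&i\ge j,\end{cases}\qquad l_j=MU_j,\qquad \epsilon_j=\langle l_j,U_j\rangle+b_j^2-2b_0b_j .
$$

The vector $l_j$ is supported on $\{j-1,j\}$, as required. The vector $MX$ is supported on $\{n\}$. So for $i<j$,

$$
\langle l_i,U_j\rangle=-b_j\langle U_i,MX\rangle=-b_ib_j\langle Z,MX\rangle=-b_ib_j .
$$

Consequently,

$$
\sum_j\tau_j\epsilon_j-l_\tau^TM^{-1}l_\tau=\Big(\sum_j\tau_jb_j-b_0\Big)^2-b_0^2. \tag{14}
$$

**(4) The error.** Put $\Gamma=M_\tau-M$ and $U=\sum_j\tau_jU_j$. Since $l_\tau=M_\tau U-\Gamma U$,

$$
l_\tau^TM_\tau^{-1}l_\tau-l_\tau^TM^{-1}l_\tau=-U^T\Gamma U+(\Gamma U)^TM_\tau^{-1}(\Gamma U).
$$

We have $|U(j)|\le4^{n+1}\Lambda^{W_j}$, with $W_0=0$. The matrix $\Gamma$ is a sum of $2\times2$ blocks on the positions $\{j-1,j\}$, with norms bounded by (6). So both $|U^T\Gamma U|$ and $\|\Gamma U\|$ are at most $32n\,2^{-16n}\le\frac18$. The error is therefore less than $\frac14$.

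Put $\Theta_0=E_0+a\mu^2(\frac12-b_0^2)$. By Lemma 2, (13) and (14), we have $E^*\le\Theta_0-a\mu^2/4$ if the subset sum instance has a solution, and $E^*\ge\Theta_0+a\mu^2/4$ otherwise.

Finally, $\sqrt{E^*}$ is a $1$-Lipschitz function of $y$ under either convention for the creases, and $E^*\le a^3$. So we may round $y$ and $\Theta_0$ to rational numbers with polynomially many bits without changing the answer. ∎

### A.4 Proof of Lemma 4

There are more than $K^w$ words of length $w$. The four entries of their transfer matrices lie in $[-\Lambda^w,\Lambda^w]$. Divide this interval into $\lfloor K^{w/5}\rfloor$ equal parts. This gives fewer than $K^w$ boxes, so two distinct words have transfer matrices at distance at most $8\Lambda^wK^{-w/5}$.

Delete their longest common prefix. This multiplies both matrices by the same inverse transfer matrix, which has norm at most $\Lambda^w$. The remaining words have different first letters. By Lemma 1, their forms differ by at most $8\Lambda^{2w}K^{-w/5}\le K^{-w/6}$. ∎

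### A.5 Proof of Lemma 5

The mirror image of $u=(k_1,\dots,k_{2r})$ is $\bar u=(-k_{2r},\dots,-k_1)$. Reflection exchanges $A$ and $D$ and preserves $B$. Hence $\|q_u-q_{\bar u}\|=|A_u-D_u|$.

We show that there is a word $u=(2,k_2,\dots,k_r,0,\dots,0)$ of length $2r$ for which $A_u-D_u$ has opposite signs at $\theta=0$ and at $\theta_1=a^{-26}$.

**(1) Linearization.** For a crease-free interval of length $ta$ and $z\in[0,\infty]$, let $\Phi_t(z)$ be the minimum over $\psi$ of its form at $(1,\psi)$ plus $z\psi^2$. For a letter $k$ put

$$\Psi_k=\Phi_{1+k/a}\circ\Phi_1\circ\Phi_1\circ\Phi_{1-k/a}.$$

Then $A_u=\Psi_{k_1}\circ\dots\circ\Psi_{k_{2r}}(\infty)$ and $D_u=A_{\bar u}$. The maps $\Psi_k$ send $[0,\infty]$ into $[0,1]$, with Lipschitz constant at most $\frac12$. So $A_u$ and $D_u$ are Lipschitz in $\theta$, uniformly in $u$.

For the same reason, replacing $e_\pm$ by $e_\pm^0+\theta e_\pm^1$ changes $A_u$ and $D_u$ only by $O(\theta^2)$. We make this replacement in steps (1) and (2). By Lemma 1, $\Psi_k(z)$ is then a smooth function of $(z,k/a,\theta)$ for $z\in[0,1]$, with derivatives bounded uniformly in $a$.

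The map $\Phi_1$ has the fixed point $z_*=\sqrt{e_+e_-}/2$. Its derivative there is $\omega^2$, where

$$\omega=\frac{\sqrt{e_+}-\sqrt{e_-}}{\sqrt{e_+}+\sqrt{e_-}}.$$

Thus

$$
\Psi_k(z_*+\xi)=z_*+\vartheta\xi+\gamma k/a+\mathcal R,\qquad \vartheta=\omega^8,\quad \gamma=(1-\omega^6)\,\partial_t\Phi_t(z_*)\big|_{t=1}. \tag{15}
$$

The remainder $\mathcal R$ vanishes to second order at $\xi=k/a=0$. For $\xi=O(1/a)$, both $\mathcal R$ and $\partial_\theta\mathcal R$ are $O(a^{-2})$, and $\partial_\xi\mathcal R=O(1/a)$.

Now let $a\to\infty$. At $\theta=0$ we obtain

$$\omega\to2-\sqrt3,\qquad \partial_t\Phi_t(z_*)\big|_{t=1}-\tfrac13(1-\omega+\omega^2)\to0,\qquad \partial_\theta(e_-/e_+)\to\tfrac13\big(\tfrac1{120}-\tfrac1{2520}\big)>0.$$

So for large $a$ and at $\theta=0$,

$$
2\cdot10^{-5}<\vartheta<10^{-4},\qquad\gamma\ge c,\qquad\partial_\theta\vartheta\le-c. \tag{16}
$$

**(2) A change of sign.** We choose the letters at $\theta=0$. Start with $\xi_0=-a^{-28}$ and $k_1=2$. For $i\ge2$, let $k_i$ be an even integer nearest to $a\xi_{i-1}/\gamma$. For $i\ge1$, define $\xi_i$ by $\Psi_{k_i}(z_*+\xi_i)=z_*+\xi_{i-1}$. By (15),

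$$\xi_i=(\xi_{i-1}-\gamma k_i/a)/\vartheta+O(a^{-2}).$$

By induction, all $\xi_i$ are $O(1/a)$, $|k_2+2/\vartheta|\le2$, and $|k_i|\le2/\vartheta$ for $i\ge3$. In particular, all $k_i$ are letters.

Put

$$\Xi(\theta)=\Psi_{k_1}\circ\dots\circ\Psi_{k_r}(z_*)-z_*,\qquad \Pi(t)=\sum_{i=1}^r k_it^{i-1}.$$

By contraction, $\Xi(0)=-a^{-28}+O(a^{-30})$. Because $u$ ends with $r$ zeros, $A_u-D_u=\Xi(\theta)+O(a^{-30})$ on $[0,\theta_1]$.

We iterate (15) and its derivative in $\theta$. The errors are summed geometrically, so uniformly in $r$ we get $\Xi''=O(1)$ and

$$
\Xi=\frac{\gamma\,\Pi(\vartheta)}a+O(a^{-2}),\qquad
\Xi'=\frac{\Pi(\vartheta)\,\partial_\theta\gamma+\gamma\,\Pi'(\vartheta)\,\partial_\theta\vartheta}a+O(a^{-2}).
$$

At $\theta=0$, the first relation gives $\Pi(\vartheta)=O(1/a)$. The bounds on the letters give $\Pi'(\vartheta)\le k_2+5<-1$. By (16), $\Xi'(0)\ge c/a$. Hence

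$$\Xi(0)\le-a^{-28}/2,\qquad \Xi(\theta_1)\ge ca^{-27}.$$

These margins exceed the errors $O(a^{-30})$ and $O(\theta_1^2)$. So the exact function $A_u-D_u$ changes sign.

**(3) Computation.** There are at most $(2K+1)^r=a^{O(1)}$ words of the stated shape. We find one with a sign change by testing them all in rational arithmetic. Since $A_u-D_u$ is Lipschitz in $\theta$, bisection yields a rational $\theta\in(0,\theta_1]$ with $|A_u-D_u|\le2^{-P}$ in $O(P)$ steps.

We return $\lambda=a^4/\theta\ge a^{30}$, $u$ and $u'=\bar u$. Their first letters are $2$ and $0$. ∎

### A.6 Proof of Theorem 6

Take a subset sum instance of large order $n$. Put $K=10^5$, $L=n^2$, $N=a^2$ and $m=2rn$, with $r$ as in Lemma 5. Since $r=O(\log n)$, we have $mK\le L$.

Apply Lemma 5 with $P=20(m+n)$, and use the resulting pair of words for all $n$ items, with $w_j=2r$. Then (3) and (6) hold. Lemma 3 completes a polynomial-time reduction from subset sum, and hence from 3-SAT. ∎

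### A.7 Proof of Theorem 7

We may assume $\varepsilon\le1$. For large $n$ put $\kappa=\lceil\sqrt n\rceil$ and $K=2^\kappa$. Define $W_0=0$ and

$$
w_j=\big\lceil240(W_{j-1}+n)/\kappa\big\rceil,\qquad W_j=W_{j-1}+w_j .
$$

Since $\kappa\ge240$, we have $\kappa w_j/6\ge20(W_j+n)$. Moreover,

$$W_j+n+\kappa\le(1+240/\kappa)(W_{j-1}+n+\kappa),$$

and therefore

$$W_n\le(n+\kappa)e^{240n/\kappa}=2^{O(\sqrt n)}.$$

Choose $L=KW_n$, $N=\lceil a^{30/\varepsilon}\rceil$ and $\lambda=\lambda_N$. Then $N=2^{O(\sqrt n)}$, and (3) holds for all $m\le W_n$.

Lemma 4 with $w=w_j$ provides pairs of words that satisfy (6). These words and $\lambda_N$ depend only on $n$, and they have total description length $2^{O(\sqrt n)}$. We build them into the circuit.

By Lemma 3, circuits of size $2^{O(\sqrt n)}$ then map subset sum instances of order $n$ to equivalent weak rod instances of length $2^{O(\sqrt n)}$. With $n=2s$, this proves the first statement.

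An algorithm with running time $\ell^{o(\log\ell)}$ would in the same way give circuits of size $2^{o(s)}$ for 3-SAT. The sparsification lemma (Impagliazzo, Paturi and Zane, 2001) states that, for every $\delta>0$, a 3-SAT formula in $\nu$ variables can be written in time $2^{\delta\nu}\nu^{O(1)}$ as a disjunction of at most $2^{\delta\nu}$ formulas with $O_\delta(\nu)$ clauses each. We would thus obtain circuits of size $2^{o(\nu)}$, which proves the second statement.

Problem (2) is the case $\varrho=\lambda_N=\infty$ with creases at the sites. ∎
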